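# On the effect of α-mixing dependence on the risk of wavelet regression estimators: a sharp comparison with the independent case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under exponential α-mixing and a bound on the bivariate densities of the design, wavelet thresholding is known to keep its i.i.d. rate of convergence. We ask how much such dependence can change the risk of an arbitrary estimator built from the empirical wavelet coefficients, at an arbitrary bounded regression function. For estimators that are Lipschitz in the coefficients, the root mean integrated squared error changes by at most $C\ln n/\sqrt n$. This holds for up to $\sqrt n/\ln n$ coefficients, and for order $n/(\ln n)^4$ coefficients if they receive a small Gaussian perturbation. Thus exact asymptotic constants carry over from the independent case. For all measurable functions of the perturbed coefficients, we transfer every guarantee that fails with probability below $\exp(-C(\ln n)^2)$. One stationary design shows that both logarithmic orders are optimal.

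**Keywords:** nonparametric regression; α-mixing dependence; wavelet coefficients; Lindeberg method; Gaussian smoothing

**Classification:** 62G08, 62G20, 60F05

## 1. Introduction

Let $(Y_t,X_t)_{t\in\mathbb Z}$ be a strictly stationary process with
$$Y_t=f(X_t)+\xi_t. \tag{1.1}$$
Here $X_t$ is uniform on $[0,1]^d$, and the centered noise process $(\xi_t)$ is independent of the design process $(X_t)$. An estimator $\hat f$ based on $n$ consecutive observations is judged by its mean integrated squared error (MISE)
$$\mathbf R(\hat f,f)=\mathbf E\int_{[0,1]^d}(\hat f(x)-f(x))^2\,dx .$$

Chesneau [8, Theorem 4.1] proved that term-by-term thresholding of the empirical wavelet coefficients attains its i.i.d. rate over Besov balls under two conditions on the dependence:

- **(i)** the α-mixing coefficients decay exponentially;
- **(ii)** the pairs $(X_0,X_m)$ have uniformly bounded densities.

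One may wonder whether this is a property of thresholding and Besov balls, or of the coefficients themselves. *Given any estimator computed from the coefficients, and any $f$, by how much can dependence of type (i)–(ii) change the risk?* The question concerns the joint law of almost $n$ coefficients, while (ii) constrains only two observations at a time.

Let us review what is known. Local smoothers tend to ignore weak dependence, as observed by Robinson [19]. Hart [14] calls this whitening by windowing. Adaptive risk bounds under dependence have mostly been proved one procedure at a time and up to constants; see [2], [12], [1] and, recently, [3]. For high-dimensional α-mixing sums, Chang, Chen and Wu [7] obtain Gaussian approximations on rectangles, simple convex sets and sparsely convex sets. These classes do not describe the loss of a general estimator.

The closest result is due to Neumann [17]. In density estimation, under absolute regularity and conditions on the conditional densities given the past, he pairs the dependent sample with an i.i.d. one. A box of volume $v$ then contains $O((\sqrt n\,v+1)\ln n)$ unmatched points. Such a pairing moves a vector of $N$ wavelet coefficients by $O(\ln n/\sqrt n+N\ln n/n)$ in Euclidean norm. For autoregressions, see also the asymptotic equivalence theorem of [13]. Under (i)–(ii), however, no such pairing need exist. Even the unordered sample can be asymptotically singular with respect to an i.i.d. sample (Remark 2.1).

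We show that the coefficients can nevertheless be compared, and we find the exact order of the discrepancy.

- For every Lipschitz estimator and every bounded $f$, dependence changes the root MISE by $O(\ln n/\sqrt n+N(\ln n)^2/n)$.
- A small Gaussian perturbation of the coefficients removes the second term, for $N$ up to the order $n/(\ln n)^4$ used in [8].
- For the perturbed coefficients, the logarithmic probabilities of an arbitrary Borel set agree up to a constant factor and an additive $O((\ln n)^2)$, in a wide range.
- The orders $\ln n/\sqrt n$ and $(\ln n)^2$ are attained. In particular, even the perturbed coefficients need not be contiguous to their i.i.d. version.

The upper bounds follow from a comparison theorem for sums of α-mixing vectors. Its proof combines Lindeberg's method, used for mixing sequences by Rio [18], with iterated block expansions in the manner of Tikhomirov [20] and Hermite expansions as in Bonis [4]. The main new point is that (ii) controls the joint moment tensors of every order.

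Sections 2 and 3 give the assumptions and the facts on wavelets that we need. Section 4 states the results, and Section 5 proves them. Quoted inequalities are collected in the Appendix.

## 2. Assumptions

We work under the hypotheses of [8, Theorem 4.1], labelled there H1, H3, H4 and H5.

**Assumption on the noise.**

**A1.** For some $\sigma,\omega>0$ and all $u\in\mathbb R$, $\mathbf E e^{u\xi_1}\le\omega e^{u^2\sigma^2/2}$.

**α-mixing assumption.** For σ-algebras $\mathcal F,\mathcal G$, put
$$\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,\,B\in\mathcal G}|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|.$$
The coefficient $\alpha_m$ of a stationary process is this quantity for the σ-algebras generated by the times $t\le0$ and $t\ge m$.

**A2.** For some $\beta,\gamma>0$, the process $(Y_t,X_t)$ has $\alpha_m\le\gamma e^{-\beta m}$ for all $m\ge1$.

**Boundedness assumptions.**

**A3.** $\sup|f|\le K$.

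**A4.** For every $m\ge1$, the pair $(X_0,X_m)$ has a density $g_m\le L$.

**Remark 2.1.** Let $U_t$ be i.i.d. uniform on $[0,1]^d$, and let $e_t$ be independent fair bits, independent of $(U_t)$. Put $X_t=U_{t-1}+U_{t-2}$ modulo 1 if $(e_{t-2},e_{t-1},e_t)=(0,0,1)$, and $X_t=U_t$ otherwise. This design is 2-dependent and satisfies **A4** with $L=1$. The sample contains about $n/8$ disjoint triples solving $x+y=z$ modulo 1, whereas an i.i.d. sample contains none. Every pairing of the two therefore leaves a positive fraction of the points unmatched.

**Remark 2.2.** Our results fail without **A4**. Take $f\equiv1$ and i.i.d. noise of variance 1. Let $X_t$ repeat $X_{t-1}$ with probability $1/2$ and be drawn afresh otherwise. As $n,N\to\infty$, the linear wavelet estimator then has asymptotically twice its i.i.d. MISE.

## 3. Preliminaries on wavelets

We use the tensor-product basis of $\mathbb L_2([0,1]^d)$ built from boundary-corrected Daubechies wavelets [10]. Let $\Psi(x)\in\mathbb R^N$ list the values at $x$ of the scaling functions of a level $j_0$ and of all wavelets of levels $j_0,\dots,j_1$. Thus $N=2^{(j_1+1)d}$, and we assume $N\le n$.

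Let $P$ be the orthogonal projection onto the span of these functions, with kernel $\mathcal K(x,y)=\langle\Psi(x),\Psi(y)\rangle$. Besides orthonormality, we only use
$$|\mathcal K(x,y)|\le CN\,\mathbf 1_{\{|x-y|\le C2^{-j_1}\}},\qquad \int\mathcal K(x,y)\,dy=1. \tag{3.1}$$
In particular, $|\Psi(x)|^2\le CN$ and $\int|\mathcal K(x,y)|\,dy\le C$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, so it is the Hilbert–Schmidt norm on matrices. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_p$ for $\mathbb L_p$ norms. The letter $G$ denotes a standard Gaussian vector in $\mathbb R^N$, independent of everything else.

## 4. Wavelet estimators and results

### 4.1 Introduction

The true and empirical coefficient vectors are
$$\theta=\int f(x)\Psi(x)\,dx,\qquad \hat\theta=\frac1n\sum_{t=1}^nY_t\Psi(X_t).$$
Let $\hat\theta^\circ$ be the same statistic computed from $n$ independent copies of $(Y_1,X_1)$. Let $\hat\theta^{\,g}$ be Gaussian with the mean and covariance of $\hat\theta^\circ$.

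A *rule* is a measurable map $\mathcal D:\mathbb R^N\to\mathbb L_2([0,1]^d)$, which may depend on $n$. The following rules are 1-Lipschitz:

- linear shrinkage;
- soft thresholding, term by term or in disjoint blocks;
- least squares in the coefficients with a convex penalty or constraint, such as total variation or monotonicity.

For a $\lambda$-Lipschitz rule, the risk comparisons below hold with their right-hand sides multiplied by $\lambda$.

Unless stated otherwise, the constants $c,C>0$ and the meaning of "$n$ large enough" depend only on the basis and on the constants in **A1**–**A4**. They do not depend on $f$, $N$ or $\mathcal D$.

### 4.2 Lipschitz rules

**Theorem 4.1.** *Assume **A1**–**A4** and $\mathbf E\xi_1^2\ge\sigma_0^2>0$. For $n$ large enough and every 1-Lipschitz rule $\mathcal D$,*
$$\Big|\mathbf R(\mathcal D(\hat\theta),f)^{1/2}-\mathbf R(\mathcal D(\hat\theta^\circ),f)^{1/2}\Big|\le C\Big(\frac{\ln n}{\sqrt n}+\frac{N(\ln n)^2}{n}\Big).$$
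*The same holds with $\hat\theta^{\,g}$ in place of $\hat\theta^\circ$. Here $C$ and the required size of $n$ also depend on $\sigma_0$.*

For $N\le\sqrt n/\ln n$ the bound is $C\ln n/\sqrt n$. To reach finer levels, let $0\le\eta\le1$ and put
$$\hat\theta_\eta=\hat\theta+\frac{\eta}{\sqrt n}G,\qquad \hat\theta^\circ_\eta=\hat\theta^\circ+\frac{\eta}{\sqrt n}G .$$
This perturbation requires no knowledge of the model. It adds $\eta^2/n$ to the variance of each coefficient.

**Theorem 4.2.** *Assume **A1**–**A4**. Let $0<\eta\le1$ and $N\le c\eta^2n/(\ln n)^4$. For $n$ large enough and every 1-Lipschitz rule $\mathcal D$,*
$$\Big|\mathbf R(\mathcal D(\hat\theta_\eta),f)^{1/2}-\mathbf R(\mathcal D(\hat\theta_\eta^\circ),f)^{1/2}\Big|\le C\,\frac{\ln n}{\eta\sqrt n}.$$

**Remark 4.1.** One may take $\eta=1/\ln n$. The bound is then $C(\ln n)^2/\sqrt n$, which is negligible against $n^{-s/(2s+d)}$ for every $s>0$. So the ratio of the two risks tends to 1 whenever the i.i.d. MISE is at least of order $n^{-2s/(2s+d)}$ for some $s$. In that case the leading constant, and the tuning that attains it, do not depend on $\beta$, $\gamma$ or $L$. This applies in particular to Lipschitz versions of the group thresholding rules suggested at the end of [8].

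### 4.3 Arbitrary rules

Hard thresholding and model selection are not Lipschitz. The next result covers them, since it applies to all events.

**Theorem 4.3.** *Assume **A1**–**A4**. Fix $\eta\in(0,1]$, let $N\le n/(\ln n)^{17}$ and put $q=(n/N)^{1/8}$. For a Borel set $A\subset\mathbb R^N$, define*
$$I(A)=\min\{q,-\ln\mathbf P(\hat\theta_\eta\in A)\},\qquad I^\circ(A)=\min\{q,-\ln\mathbf P(\hat\theta^\circ_\eta\in A)\}.$$
*For $n$ large enough and all $A$,*
$$I(A)\ge cI^\circ(A)-C(\ln n)^2,\qquad I^\circ(A)\ge cI(A)-C(\ln n)^2 .$$
*Here the constants and the required size of $n$ also depend on $\eta$.*

**Remark 4.2.** Suppose that a guarantee for some rule fails with probability at most $\exp(-C_1(\ln n)^2)$ under independence, with $C_1$ large. Under dependence it then fails with probability at most $\exp(-(\ln n)^2)$.

If the complement of $A$ is convex, a separating hyperplane gives $\mathbf P(\hat\theta\in A)\le2\mathbf P(\hat\theta_\eta\in A)$. Hence the theorem also gives deviation bounds for every seminorm of the unperturbed error $\hat\theta-\theta$.

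### 4.4 Optimality

**Theorem 4.4.** *For any $\beta,\gamma>0$ there is a process (1.1), with $f\equiv1$ and i.i.d. symmetric $\pm1$ noise, which satisfies **A1**–**A4** with $L=3$ and has the following properties. Fix $\delta>0$, let $n^\delta\le N\le n$, and let $n$ be large enough.*

**(i)** *There is an affine 1-Lipschitz rule $\mathcal D$ such that, for all $\eta\in[0,1]$,*
$$\mathbf R(\mathcal D(\hat\theta_\eta),f)^{1/2}-\mathbf R(\mathcal D(\hat\theta^\circ_\eta),f)^{1/2}\ge c\,\frac{\ln n}{\sqrt n}.$$

**(ii)** *If $\eta\in(0,1]$ is fixed and $N\le n/(\ln n)^{17}$, there is a Borel set $A$ with*
$$\mathbf P(\hat\theta_\eta\in A)\ge c,\qquad \mathbf P(\hat\theta^\circ_\eta\in A)\le e^{-c(\ln n)^2}.$$

*The constants and the required size of $n$ may depend on $\delta$, and in (ii) on $\eta$. The process does not depend on $n$.*

**Conclusion and discussion.** For fixed $\eta>0$ and $N\ge n^\delta$, the largest possible effect of the dependence is as follows.

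| Results | Rules | Number of coefficients | Exact order |
|---|---|---|---|
| Theorems 4.1, 4.4 | Lipschitz in $\hat\theta$ | $N\le\sqrt n/\ln n$ | $\ln n/\sqrt n$ in root MISE |
| Theorems 4.2, 4.4 | Lipschitz in $\hat\theta_\eta$ | $N\le c\eta^2n/(\ln n)^4$ | $\ln n/\sqrt n$ in root MISE |
| Theorems 4.3, 4.4 | measurable in $\hat\theta_\eta$ | $N\le n/(\ln n)^{17}$ | additive $(\ln n)^2$ in the exponent |

The perturbation cannot be dropped from Theorem 4.3. If $f=0$ and $\xi_t=e_t-e_{t-1}$ for independent fair bits $e_t$, then $|\sum_{t\le n}Y_t|\le1$, and this sum is a linear function of $\hat\theta$. We do not know whether the perturbation can be dropped from Theorem 4.2. The exponent 17 has not been optimized.

## 5. Proofs

The values of $c$ and $C$ may change from line to line.

### 5.1 A general result

Let $(V_t)_{t\in\mathbb Z}$ be a strictly stationary centered sequence in $\mathbb R^N$ with $|V_t|\le\varepsilon$ and $\alpha_m\le\gamma e^{-\beta m}$. Let $(V'_t)$ be an independent copy of the whole sequence. Suppose that, for some $\Lambda\ge1$ and all $m\ge1$,
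$$\mathbf E|\langle V_0,V_0'\rangle|\le\frac\Lambda n,\qquad \mathbf E|\langle V_0,V_0'\rangle\langle V_m,V_m'\rangle|\le\frac{\Lambda^2}{n^2}. \tag{5.1}$$

Let $V_t^\circ$ be i.i.d. with the law of $V_0$, and let $V_t^g$ be i.i.d. centered Gaussian with the covariance of $V_0$. All these sequences are independent. Their partial sums over $1,\dots,t$ are $S_t,S_t^\circ,S_t^g$, taken to be zero for $t\le0$.

**Theorem 5.1.** *Let $\varphi:\mathbb R^N\to[0,\infty)$ be 1-Lipschitz. The following hold for $n$ large enough, with constants depending only on $\beta,\gamma,\Lambda$, and in (c) also on $\eta$.*

**(a)** *If $0<\eta\le1$ and $\varepsilon(\ln n)^{3/2}\le c\eta$, then*
$$\big|\|\varphi(S_n+\eta G)\|_2-\|\varphi(S_n^\circ+\eta G)\|_2\big|\le C\eta^{-1}\ln n .$$

**(b)** *If $\operatorname{Cov}(V_0)\succeq(\Lambda n)^{-1}\mathrm{Id}$, then*
$$\big|\|\varphi(S_n)\|_2-\|\varphi(S_n^g)\|_2\big|\le C\big(\ln n+\varepsilon\sqrt N(\ln n)^{3/2}+\varepsilon(\ln n)^3+\varepsilon^2\sqrt n\ln n\big).$$

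**(c)** *Let $0<\eta\le 1$, $(\ln n)^2\le q\le\sqrt n$ and $\varepsilon q^{7/2}\le\Lambda$. Suppose that $\sum_{m\ge1}\|\mathbf E(V_0\otimes V_m)\|_{\rm op}\le\Lambda/n$. Then, for every Borel set $A$,*
$$\frac1C\le\frac{(\ln n)^2-\ln\big(\mathbf P(S_n+\eta G\in A)+e^{-q}\big)}{(\ln n)^2-\ln\big(\mathbf P(S^\circ_n+\eta G\in A)+e^{-q}\big)}\le C .$$

We first study the replacement of one summand. Let $h:\mathbb R^N\to\mathbb R$ be Borel and of at most polynomial growth. For $\rho>0$ and $\ell\ge2$, put
$$F(s)=\mathbf Eh(s+\rho G),\qquad \kappa=\frac{\sqrt{\ell-1}}\rho,\qquad \operatorname{osc}_\ell(s)=\inf_{a\in\mathbb R}\|h(s+\rho G)-a\|_{\ell/(\ell-1)} .$$

**Lemma 5.1.** *The function $F$ equals its Taylor series about any point. For every tensor $T$ of order $m\ge1$,*
$$\frac{|\langle\nabla^mF(s),T\rangle|}{m!}\le\operatorname{osc}_\ell(s)\,\frac{\kappa^m|T|}{\sqrt{m!}}. \tag{5.2}$$
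*Let $\nu$ be a finitely supported signed measure of total mass zero, and put $T_m(\nu)=\int v^{\otimes m}d\nu(v)$. There is a function $e_\nu$, not depending on $s$, such that*
$$\int F(s+v)\,d\nu(v)=\mathbf E\big[(h(s+\rho G)-F(s))e_\nu(G)\big],\qquad \|e_\nu(G)\|_2\le\sum_{m\ge1}\frac{\kappa^m|T_m(\nu)|}{\sqrt{m!}}. \tag{5.3}$$

**Proof of Lemma 5.1:** A Gaussian change of variables gives $F(s+v)=\mathbf E[h(s+\rho G)e_v(G)]$, where
$$e_v(G)=\exp\Big(\frac{\langle v,G\rangle}\rho-\frac{|v|^2}{2\rho^2}\Big)=\sum_{m\ge0}\frac{\langle \mathrm{He}_m(G),v^{\otimes m}\rangle}{\rho^m\,m!}.$$
Here $\mathrm{He}_m$ is the Hermite tensor, and the series converges in $\mathbb L_2$. This yields the Taylor expansion, with $\nabla^mF(s)=\rho^{-m}\mathbf E[h(s+\rho G)\mathrm{He}_m(G)]$.

For $m\ge1$, the variable $\langle \mathrm{He}_m(G),T\rangle$ is centered and has $\mathbb L_2$ norm at most $\sqrt{m!}\,|T|$. Hölder's inequality and hypercontractivity (Lemma A.3) give (5.2). For (5.3), take $e_\nu=\int e_v\,d\nu(v)$. □

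**Proposition 5.1.** *Let $b\ge2$ be an integer with $\kappa b^{3/2}\varepsilon\le1/8$, and let $1\le t\le n$. Put*
$$S^{(k)}=S_{t-1-kb},\qquad \Gamma_t=\sum_{m=1}^{\min(b,t-1)}\mathbf E(V_0\otimes V_m+V_m\otimes V_0).$$
*Then*
$$\begin{aligned}&\Big|\mathbf EF(S_t)-\mathbf EF(S_{t-1}+V_t^\circ)-\tfrac12\mathbf E\langle\nabla^2F(S^{(2)}),\Gamma_t\rangle\Big|\\ &\qquad\le C\,\frac{\kappa^3b^2\varepsilon}{n}\max_{0\le k\le b}\mathbf E\operatorname{osc}_\ell(S^{(k)})+C(\alpha_b+2^{-b})\sup_{|s|\le n\varepsilon}\operatorname{osc}_2(s).\end{aligned}$$

**Proof of Proposition 5.1:** Let $J_0=\{t\}$ and, for $k\ge1$, $J_k=\{u\ge1:t-kb\le u<t-(k-1)b\}$. Put
$$B_k=\sum_{u\in J_k}V_u,\qquad \nu_k=(\delta_{B_0}-\delta_0)*\dots*(\delta_{B_k}-\delta_0).$$
Since $S^{(k)}=S^{(k+1)}+B_{k+1}$, induction gives
$$F(S_t)-F(S_{t-1})=\sum_{k=0}^{b-1}\int F(S^{(k+1)}+v)\,d\nu_k(v)+\int F(S^{(b)}+v)\,d\nu_b(v). \tag{5.4}$$
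By inclusion–exclusion,
$$T_m(\nu_k)=\sum V_{u_1}\otimes\dots\otimes V_{u_m}, \tag{5.5}$$
where the sum runs over the tuples in $(J_0\cup\dots\cup J_k)^m$ that meet each of $J_0,\dots,J_k$.

*Decoupling.* We have $T_m(\nu_k)=0$ for $m\le k$, and $|T_m(\nu_k)|\le((k+1)b\varepsilon)^m$ for all $m$. Using $m!\ge(m/e)^m$, we get for $k\le b$ and every realization of $\nu_k$
$$\|e_{\nu_k}(G)\|_2\le\sum_{m>k}\big(\kappa b\varepsilon\sqrt{e(k+1)}\big)^m\le2^{-k}.$$
Write $O_*=\sup_{|s|\le n\varepsilon}\operatorname{osc}_2(s)$. By (5.3), the last term of (5.4) is at most $2^{-b}O_*$ in absolute value.

Also by (5.3), the $k$th term of the sum in (5.4) is an inner product in Gaussian $\mathbb L_2$ space. One factor is a function of $S^{(k+1)}$ and has norm at most $O_*$. The other is a function of $B_0,\dots,B_k$ and has norm at most $2^{-k}$. They are separated by a time lag greater than $b$. By Lemma A.1, making them independent changes the expectation by at most $C\alpha_b2^{-k}O_*$. Hence, up to an error $C(\alpha_b+2^{-b})O_*$,
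$$\mathbf EF(S_t)-\mathbf EF(S_{t-1})=\sum_{k=0}^{b-1}\sum_{m>k}\frac1{m!}\big\langle\mathbf E\nabla^mF(S^{(k+1)}),\mathbf ET_m(\nu_k)\big\rangle. \tag{5.6}$$

The same argument applies with $V_t^\circ$ in place of $V_t$, because this replacement does not increase the mixing coefficients. Subtract the two expansions. The terms with $k=0$ cancel. The only remaining term of order $m\le2$ has $k=1$ and $m=2$. Its tensor is $\Gamma_t$ in the first expansion and zero in the second.

*Terms with $k\ge1$ and $m\ge3$.* Every tuple in (5.5) contains $t$ and another time. So (5.1) gives
$$|\mathbf E(V_{u_1}\otimes\dots\otimes V_{u_m})|^2=\mathbf E\prod_{i=1}^m\langle V_{u_i},V'_{u_i}\rangle\le\varepsilon^{2(m-2)}\frac{\Lambda^2}{n^2}. \tag{5.7}$$
With $V_t^\circ$ in place of $V_t$, the same bound follows from independence and the first inequality of (5.1).

For fixed $m$, different values of $k$ involve different tuples, all lying in the first $\min(m,b)$ blocks. Their total number is at most
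$$m\big(b\min(m,b)\big)^{m-1}\le m^3b^2(\sqrt m\,b^{3/2})^{m-3}.$$
By (5.2), these terms contribute at most $\max_k\mathbf E\operatorname{osc}_\ell(S^{(k)})$ times
$$\frac{2\Lambda\kappa^3b^2\varepsilon}n\sum_{m\ge3}m^{3/2}e^{m/2}(\kappa b^{3/2}\varepsilon)^{m-3}\le C\,\frac{\kappa^3b^2\varepsilon}n.$$
This proves the proposition. □

**Proof of Theorem 5.1:**

*Common setting for (a) and (b).* Take $b=\lceil C\ln n\rceil$ with $\alpha_b+2^{-b}\le n^{-3}$, and take $\ell=2$. In (b), define $\eta=8b^{3/2}\varepsilon$. In both cases Proposition 5.1 applies for all $\rho\ge\eta$.

Put $a=(b^2+1)\varepsilon$ and replace $\varphi$ by $(\varphi^2+a^2)^{1/2}$. This function is still 1-Lipschitz, and the norms to be compared change by at most $a$. Define
$$y_t=\|\varphi(S_t+S_n^\circ-S_t^\circ+\eta G)\|_2\ \text{ in (a)},\qquad y_t=\|\varphi(S_t+S_n^g-S_t^g+\eta G)\|_2\ \text{ in (b)}.$$
Then $y_t\ge a$.

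The vector added to $S_t$ has the law of $\rho_tG+Q_t$, where $Q_t$ is independent of $G$ and
$$\rho_t=\eta\ \text{ in (a)},\qquad \rho_t^2=\eta^2+\frac{n-t}{\Lambda n}\ \text{ in (b)}.$$
Take $h(s)=\mathbf E\varphi(s+Q_t)^2$ and $\rho=\rho_t$. Then $y_t^2=\mathbf EF(S_t)$. Moreover, $y_{t-1}^2$ equals $\mathbf EF(S_{t-1}+V_t^\circ)$ in (a) and $\mathbf EF(S_{t-1}+V_t^g)$ in (b).

By Minkowski's inequality, $\sqrt h$ and $\sqrt F$ are 1-Lipschitz. The Gaussian Poincaré inequality therefore gives $\operatorname{osc}_2(s)\le2\rho_t\sqrt{F(s)}$. Since $|S_t-S^{(k)}|\le a$ for $k\le b$,
$$\mathbf E\operatorname{osc}_2(S^{(k)})\le4\rho_ty_t,\qquad \sup_{|s|\le n\varepsilon}\operatorname{osc}_2(s)\le6n\rho_ty_t .$$
The computation (5.7) with $m=2$ gives $|\Gamma_t|\le2b\Lambda/n$. Proposition 5.1 and (5.2) now yield
$$|\mathbf EF(S_t)-\mathbf EF(S_{t-1}+V_t^\circ)|\le Cy_t\Big(\frac b{n\rho_t}+\frac{b^2\varepsilon}{n\rho_t^2}+\frac{\rho_t}{n^2}\Big). \tag{5.8}$$

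*Proof of (a).* Use $|y_t-y_{t-1}|\le|y_t^2-y_{t-1}^2|/y_t$ and sum (5.8) over $t$. Since $b^2\varepsilon\le\eta\sqrt b$, we get $|y_n-y_0|\le Cb/\eta$ and $a\le C\sqrt b$. This proves (a).

*Proof of (b).* We must also replace $V_t^\circ$ by $V_t^g$. Their first two moments agree. As in (5.7),
$$|\mathbf EV_0^{\otimes m}|\le\varepsilon^{m-1}\sqrt{\Lambda/n}.$$
The odd moments of $V_t^g$ vanish. Wick's formula and $|\operatorname{Cov}V_0|\le\min(\varepsilon^2,\varepsilon\sqrt{\Lambda/n})$ give
$$|\mathbf E(V_t^g)^{\otimes2i}|\le(2i-1)!!\,|\operatorname{Cov}V_0|^i\le\sqrt{(2i)!}\;\varepsilon^{2i-1}\sqrt{\Lambda/n}.$$
The Taylor series of $F$ can be integrated term by term, because $\mathbf E|V_t^g|^m\le(\varepsilon\sqrt m)^m$ and $\varepsilon/\rho_t\le1/8$. Thus (5.2) gives
$$|\mathbf EF(S_{t-1}+V_t^\circ)-\mathbf EF(S_{t-1}+V_t^g)|\le Cy_t\frac{\varepsilon^2}{\sqrt n\,\rho_t^2}. \tag{5.9}$$

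We have $\eta^2\ge\varepsilon^2\ge1/(\Lambda n)$, so $\sum_t\rho_t^{-1}\le Cn$ and $\sum_t\rho_t^{-2}\le Cn\ln n$. Summing (5.8) and (5.9) as before, we obtain
$$|y_n-y_0|\le C\big(b+b^2\varepsilon\ln n+\varepsilon^2\sqrt n\ln n\big).$$
Removing $\eta G$ and restoring $\varphi$ costs at most $2\eta\sqrt N+2a$. This proves (b).

*Proof of (c).* Take $\rho=\eta$, $\ell=q$ and $b=\lceil Cq\rceil$ with $\alpha_b+2^{-b}\le e^{-q}/n$. Then $\kappa(b^2+1)\varepsilon\le C/q$ and $\kappa^3b^2\varepsilon\le C$. Put
$$p_t=\mathbf P(S_t+S_n^\circ-S_t^\circ+\eta G\in A)+e^{-q},\qquad h(s)=\mathbf P(s+S_n^\circ-S_t^\circ\in A).$$
Thus $p_t-p_{t-1}=\mathbf EF(S_t)-\mathbf EF(S_{t-1}+V_t^\circ)$. Since $0\le h\le1$, we have $\operatorname{osc}_2\le1$ and
$$\operatorname{osc}_q(s)\le F(s)^{1-1/q}\le e\,(F(s)+e^{-q}).$$
By (5.2), it follows that $F(s+v)+e^{-q}\le2(F(s)+e^{-q})$ whenever $\kappa|v|\le1/6$. Hence $\mathbf EF(S^{(k)})+e^{-q}\le2p_t$ for $k\le b$. The error in Proposition 5.1 is therefore at most $Cp_t/n$.

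It remains to bound the second-order term. The Hilbert–Schmidt norm is at most the nuclear norm, so Lemma A.1 gives
$$|\mathbf E(V_0\otimes V_m)|\le\sup_{O\text{ orthogonal}}\mathbf E\langle OV_0,V_m\rangle\le C\alpha_m\varepsilon^2 .$$
The left-hand side is also at most $\Lambda/n$. Summing the smaller bound over $m$ gives $|\Gamma_t|\le C\ln n/n$. By assumption, $\|\Gamma_t\|_{\rm op}\le C/n$.

Now
$$\langle\nabla^2F(s),\Gamma_t\rangle=\eta^{-2}\,\mathbf E\big[h(s+\eta G)(\langle\Gamma_tG,G\rangle-\operatorname{tr}\Gamma_t)\big].$$
Put $\ell_t=3-\ln p_t$, which lies in $[2,q+3]$. Hölder's inequality with exponent $\ell_t$ and Lemma A.3 give
$$|\mathbf E\langle\nabla^2F(S^{(2)}),\Gamma_t\rangle|\le C(2p_t)^{1-1/\ell_t}\,\frac{\sqrt{\ell_t}\ln n+\ell_t}n\le Cp_t\,\frac{\ell_t+(\ln n)^2}n .$$

Consequently $|p_{t-1}/p_t-1|\le C(\ell_t+(\ln n)^2)/n$, which tends to zero uniformly in $t$. Taking logarithms, we see that $z_t=\ell_t+(\ln n)^2$ satisfies $|z_t-z_{t-1}|\le Cz_t/n$. So $z_n/z_0$ is bounded above and below, which proves (c). □

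### 5.2 Proofs of Theorems 4.1, 4.2 and 4.3

For $\tau\ge1$, put
$$\bar Y_t=Y_t\mathbf 1_{\{|Y_t|\le \tau\}},\qquad \bar\theta=\mathbf E(\bar Y_1\Psi(X_1)),\qquad V_t=\frac{\bar Y_t\Psi(X_t)-\bar\theta}{\sqrt n}.$$

**Proposition 5.2.** *Under **A1**–**A4**, we have $|V_t|\le C\tau\sqrt{N/n}$. Condition (5.1) and the operator norm condition of Theorem 5.1(c) hold with $\Lambda$ independent of $\tau$, $N$ and $n$. If $\mathbf E\xi_1^2\ge\sigma_0^2$ and $\tau$ is large enough, then $\operatorname{Cov}(V_0)\succeq\sigma_0^2(2n)^{-1}\mathrm{Id}$.*

**Proof of Proposition 5.2:** The first bound follows from (3.1).

Let $\bar f(x)=\mathbf E(\bar Y_1\mid X_1=x)$. This function is bounded by $K+\mathbf E|\xi_1|$. By (3.1), $\langle\bar\theta,\Psi(x)\rangle=P\bar f(x)$ is bounded too. Expanding the inner product gives
$$n|\langle V_t,V_t'\rangle|\le C(1+|\xi_t|)(1+|\xi_t'|)(1+|\mathcal K(X_t,X_t')|).$$
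The noise is independent of the design, $(X_0,X_m,X_0',X_m')$ has density at most $L^2$, and $\iint|\mathcal K|\le C$. This proves (5.1).

For unit vectors $z_1,z_2$, the functions $a_i=\langle z_i,\Psi\rangle$ have $\mathbb L_2$ norm 1. We must bound the bilinear form
$$c_m(a_1,a_2)=\operatorname{Cov}(\bar Y_0a_1(X_0),\bar Y_ma_2(X_m)).$$
For arbitrary arguments, **A4** bounds it by $C\|a_1\|_1\|a_2\|_1$. Lemma A.1 with fourth moments bounds it by $C\alpha_m^{1/2}\|a_1\|_\infty\|a_2\|_\infty$. Split each $a_i$ at height $u$, and note that $\|a_i\mathbf 1_{\{|a_i|>u\}}\|_1\le1/u$. This gives
$$n\|\mathbf E(V_0\otimes V_m)\|_{\rm op}\le C\inf_{u>0}\big(\alpha_m^{1/2}u^2+u^{-1}\big)\le C\alpha_m^{1/6},$$
which is summable.

Finally, $n\operatorname{Cov}(V_0)\succeq\inf_x\operatorname{Var}(\bar Y_1\mid X_1=x)\,\mathrm{Id}$. By **A1** and **A3**, this conditional variance tends to $\mathbf E\xi_1^2$ uniformly as $\tau\to\infty$. □

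**Proof of Theorems 4.1 and 4.2:** Take $\tau=C\sqrt{\ln n}$ and $\varepsilon=C\sqrt{N\ln n/n}$. By **A1** and **A3**, the constant in $\tau$ can be chosen so that
$$\mathbf E|(Y_1-\bar Y_1)\Psi(X_1)|^2\le1/n.$$
Then $\sqrt n(\hat\theta-\theta)$ is within distance 1 of $S_n$ in $\mathbb L_2$. The same holds for $\sqrt n(\hat\theta^\circ-\theta)$ and $S_n^\circ$. It also holds for $\sqrt n(\hat\theta^{\,g}-\theta)$ and $S_n^g$, if we realize them as a Gaussian pair with the joint covariance of $(Y_1\Psi(X_1),\bar Y_1\Psi(X_1))$.

The function $\varphi(z)=\sqrt n\,\|\mathcal D(\theta+z/\sqrt n)-f\|_2$ is 1-Lipschitz. Theorem 5.1(a) gives Theorem 4.2.

For Theorem 4.1, apply Theorem 5.1(b) to both $(V_t)$ and $(V_t^\circ)$. Its bound becomes
$$C\Big(\ln n+\frac{N(\ln n)^2}{\sqrt n}+(\ln n)^{7/2}\sqrt{\frac Nn}\Big).$$
The last term is the geometric mean of the second term and $(\ln n)^5/\sqrt n$, so it can be absorbed. Dividing by $\sqrt n$ completes the proof. □

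**Proof of Theorem 4.3:** Take $\tau=C\sqrt q$, so that $n\mathbf P(|Y_1|>\tau)\le e^{-q}$. We may take $\varepsilon=C\sqrt{qN/n}=Cq^{-7/2}$, and Theorem 5.1(c) applies.

Outside an event of probability at most $e^{-q}$, we have $\hat\theta=\bar\theta+S_n/\sqrt n$. The same is true of $\hat\theta^\circ$ and $S_n^\circ$. Apply (c) to the set $\sqrt n(A-\bar\theta)$. The numerator is $(\ln n)^2+I(A)+O(1)$ and the denominator is $(\ln n)^2+I^\circ(A)+O(1)$. □

### 5.3 Proof of Theorem 4.4

The factor $\ln n$ above comes from adding about $\ln n$ lagged covariance matrices. We construct a design for which that many of them are nearly equal, although the past and the future are almost independent in the α-mixing sense. The second property rests on the Fourier argument behind the inner-product extractor of Chor and Goldreich [9].

**Lemma 5.2.** *Let $b\ge1$ and $r\ge4b$ be integers. Put $E=\mathbb F_2^r$, $M=2^r-1$ and $\pi=b/(2^{r-b}-1)$. There is a stationary process $(U_t,W_t)$, uniformly distributed on $E\times(E\setminus\{0\})$, with the following properties for $m\ge1$.*

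1. *The density of $((U_0,W_0),(U_m,W_m))$ with respect to the uniform law is at most $(1+\mathbf 1_{\{b<m\le2b\}})(1+4\pi)M/(M-1)$.*
2. *We have $\alpha_1\le8b\,2^{(3b-r)/2}+b\pi$, and $\alpha_m=0$ for $m>3b$.*
3. *The vector $U_m$ is independent of $(U_0,W_0)$, and $\mathbf E(-1)^{U_0\cdot W_m}\ge\mathbf 1_{\{b<m\le2b\}}-2\pi$.*

**Proof of Lemma 5.2:** Let $U_t$ be i.i.d. uniform on $E$. Using independent auxiliary randomness at each time, draw $W_t^*$ uniformly among the nonzero $w$ such that
$$U_{t-m}\cdot w=0\qquad\text{for all } b<m\le2b .$$
Call $t$ *refreshed* if $W_t^*\in\{W_{t-1}^*,\dots,W_{t-b}^*\}$. Given all the $U$'s, this has probability at most $\pi$. Let $W_t'$ be further i.i.d. uniform nonzero vectors. Put $W_t=W_t'$ if $t$ is refreshed, and $W_t=W_t^*$ otherwise.

The construction is invariant under $GL(E)$, acting on the $W$'s and dually on the $U$'s. So $W_t$ is uniform, and it is independent of $U_t$. The process is $3b$-dependent.

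Property 3 holds because $U_0\cdot W_m^*=0$ for $b<m\le2b$, while $U_0$ is independent of $W_m^*$ for all other $m$.

*Proof of property 1.* The vector $U_m$ is independent of $(U_0,W_0,W_m)$. It therefore suffices to bound $\mathbf P(W_0=w,W_m=w'\mid U_0=u)$. Every orbit of the stabilizer of $u$ on nonzero vectors has at least $(M-1)/2$ elements. By invariance, the event that 0 is refreshed contributes at most $2\pi/(M(M-1))$. The same holds for the event that $m$ is refreshed.

Suppose that neither time is refreshed.

- If $m\le b$, then $w\ne w'$, and $(W_0^*,W_m^*)$ is independent of $U_0$. Since $GL(E)$ is transitive on pairs of distinct nonzero vectors, the contribution is at most $1/(M(M-1))$.
- If $m>b$, then $W_0^*$ is independent of $(U_0,W_m^*)$. The contribution is at most $2/(M(M-1))$ for $m\le2b$, by the orbit bound. It is at most $1/M^2$ for $m>2b$.

Adding the contributions and multiplying by $M^2$ proves property 1.

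*Proof of property 2.* Consider an event determined by $(U_t,W_t)_{t\ge1}$. Unless one of the times $1,\dots,b$ is refreshed, it agrees with an event $B$ determined by $(U_t,W_t^*,W_t')_{t\ge1}$. The exception has probability at most $b\pi$. The conditional probability of $B$, given all variables up to time 0, is a function $Q(U_{1-2b},\dots,U_0)$. It remains to bound $\mathbf E|Q-\mathbf EQ|$.

Fix $i\in[1-2b,0]$ and condition on all $U_j$ with $j\ne i$. Let $J=\{t\ge1:b<t-i\le2b\}$. Let $\mu$ be the product law that $(W_t^*)_{t\in J}$ would have without the constraints involving $U_i$. Each factor of $\mu$ has atoms of mass at most $2^{b-r}$.

Given $U_i=u$, the actual law has density proportional to $\prod_{t\in J}(1+(-1)^{u\cdot w_t})$ with respect to $\mu$. So, for some $[0,1]$-valued function $\chi$ not depending on $u$, the conditional probability of $B$ is
$$\frac{\mu(\chi)+R_\chi(u)}{1+R_1(u)},\qquad R_\chi(u)=\sum_{\emptyset\ne J'\subset J}\int\chi(w)\,(-1)^{u\cdot\sum_{t\in J'}w_t}\,d\mu(w).$$
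This ratio lies in $[0,1]$. Hence it differs from $\mu(\chi)$ by at most $|R_\chi(u)|+|R_1(u)|$.

By Parseval's identity, each integral has mean square over $u$ at most
$$\sum_{z\in E}\mu\Big(\sum_{t\in J'}w_t=z\Big)^2\le2^{b-r}.$$
There are fewer than $2^b$ integrals. Thus $Q$ is within $2\cdot2^{(3b-r)/2}$ in $\mathbb L_1$ of a function that does not depend on $U_i$. Resampling the $2b$ arguments of $Q$ one at a time gives $\mathbf E|Q-\mathbf EQ|\le8b\,2^{(3b-r)/2}$. □

**Proof of Theorem 4.4:**

*The design.* For each $k\ge k_0$, take an independent process from Lemma 5.2 with $b=2^k$ and $r=A_0b$. Choose the integer $A_0$ so large that each has $\alpha_1\le e^{-4\beta b}$. Use their values at time $t$ as the successive digits of a mixed-radix expansion of the first coordinate of $X_t$. Let the other coordinates be i.i.d. uniform. Then $X_t$ is uniform on $[0,1]^d$.

For $k_0$ large enough, Lemma A.2 gives
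$$\alpha_m\le\sum_{k\ge k_0:\ 3\cdot2^k\ge m}e^{-4\beta2^k}\le\gamma e^{-\beta m}.$$
Adding independent i.i.d. noise preserves this bound. A given lag lies in at most one of the intervals $(2^k,2^{k+1}]$. So the product over $k$ of the bounds in property 1 is at most 3 for $k_0$ large enough, which proves **A4**.

*The rule.* Take the largest $b=2^k$ with $5A_0b\le j_1$, and use the notation of Lemma 5.2 for this digit. Then $b\asymp\ln n$, $n^c\le M\le n^{1/5}$ and $\pi\le n^{-c}$. The digit $(u(x),w(x))$ is a step function of $x_1$ with at most $2^{4A_0b}$ steps. For $v\in E\setminus\{0\}$, put
$$h_v(x)=\frac1{\sqrt2}\Big((-1)^{u(x)\cdot v}+\sqrt M\,\mathbf 1_{\{w(x)=v\}}\Big).$$
These $M$ functions are orthonormal. Define a contraction $\Pi:\mathbb R^N\to\mathbb R^M$ and a rule by
$$(\Pi z)_v=\int\langle z,\Psi(x)\rangle h_v(x)\,dx,\qquad \mathcal D(z)=1+\sum_v(\Pi(z-\theta))_v\,h_v,$$
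where $\theta$ is the coefficient vector of the constant function 1.

Let $\varphi(z)=\sqrt n\,|\Pi(z-\theta)|$. Put $y=\|\varphi(\hat\theta_\eta)\|_2$ and $y_\circ=\|\varphi(\hat\theta_\eta^\circ)\|_2$. These are $\sqrt n$ times the two root risks. Since $\mathbf E(Y_1^2\mid X_1)=2$, we have $y_\circ^2\le3M$.

*Proof of (i).* Let $H=\sum_vh_v\otimes h_v$ and $\tilde H=(P\otimes P)H$. Because $f\equiv1$ and the noise is i.i.d.,
$$y^2-y_\circ^2=2\sum_{m=1}^{n-1}\Big(1-\frac mn\Big)\iint(g_m-1)\tilde H .$$
By (3.1), both kernels are bounded by $CM$. They agree unless the first coordinate of one argument is within $C2^{-j_1}$ of an endpoint of a step. Hence
$$\|H-\tilde H\|_1\le CM\,2^{4A_0b-j_1}\le C .$$

By Lemma A.1, the $m$th integral is $O(M\alpha_m)$. So the lags $m>C\ln n$ contribute $O(1)$ in total, where we take $C\ln n\ge2b$. For the other lags, property 3 gives
$$\iint(g_m-1)H=\frac{\sqrt M}2\,\mathbf E(-1)^{U_0\cdot W_m}+\frac{M\,\mathbf P(W_0=W_m)-1}2\ge\frac{\sqrt M}2\big(\mathbf 1_{\{b<m\le2b\}}-2\pi\big)-\frac12 .$$
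Therefore, for $n$ large enough,
$$y^2-y_\circ^2\ge\tfrac12\,b\sqrt M. \tag{5.10}$$
Since $y_\circ^2\le3M$ and $b\le\sqrt M$, it follows that $y-y_\circ\ge cb$. This proves (i).

*Proof of (ii).* Under independence, $\sqrt n\,\Pi(\hat\theta^\circ-\theta)$ is a sum of independent centered vectors of norm at most $C\sqrt{M/n}$. The perturbation $\eta\Pi G$ is a limit of normalized sums of independent bounded vectors. The total covariance is at most $3\,\mathrm{Id}$, and $M/\sqrt n\le1$. Lemma A.4 therefore gives
$$\|\varphi(\hat\theta_\eta^\circ)-y_\circ\|_2\le C,\qquad \mathbf P\big(\varphi(\hat\theta_\eta^\circ)>y_\circ+x\big)\le e^{-cx^2}\quad(0\le x\le b). \tag{5.11}$$

Put $\Delta=\varphi(\hat\theta_\eta)-y_\circ$. Apply Theorem 4.2 to the 1-Lipschitz rule $z\mapsto1+|\varphi(z)-y_\circ|/\sqrt n$. With (5.11), it gives $\mathbf E\Delta^2\le Cb^2$.

On the other hand, (5.10) reads $2y_\circ\mathbf E\Delta+\mathbf E\Delta^2\ge b\sqrt M/2$. Hence $\mathbf E\Delta\ge c_1b$ for some $c_1\in(0,1)$. The Cauchy–Schwarz inequality yields
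$$\mathbf P(\Delta>c_1b/2)\ge\frac{(c_1b/2)^2}{\mathbf E\Delta^2}\ge c .$$
By (5.11), the set $A=\{z:\varphi(z)>y_\circ+c_1b/2\}$ has both required properties. □

## Appendix

The following published results were used above.

**Lemma A.1** ([11, Lemma 2.2]). *Let $U,W$ take values in a separable Hilbert space, and let $\alpha=\alpha(\sigma(U),\sigma(W))$. For an absolute constant $C$,*
$$|\mathbf E\langle U,W\rangle-\langle\mathbf EU,\mathbf EW\rangle|\le C\min\big\{\alpha\|U\|_\infty\|W\|_\infty,\ \alpha^{1/2}\|U\|_4\|W\|_4\big\}.$$

**Lemma A.2** ([6, Theorem 5.1]). *If the σ-algebras $\mathcal F_k\vee\mathcal G_k$, $k\ge1$, are independent, then $\alpha(\bigvee_k\mathcal F_k,\bigvee_k\mathcal G_k)\le\sum_k\alpha(\mathcal F_k,\mathcal G_k)$.*

**Lemma A.3** ([15, Theorem 5.10]; [5, Example 2.12 and Theorems 2.3, 3.20]). *Let $\ell\ge2$.*

- *If $Z$ lies in the $m$th Gaussian chaos, then $\|Z\|_\ell\le(\ell-1)^{m/2}\|Z\|_2$.*
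- *If $B$ is symmetric, then $\|\langle BG,G\rangle-\operatorname{tr}B\|_\ell\le C(\sqrt\ell\,|B|+\ell\|B\|_{\rm op})$, with $C$ absolute.*
- *If $h$ is locally Lipschitz, then $\operatorname{Var}h(G)\le\mathbf E|\nabla h(G)|^2$.*

**Lemma A.4** ([16, Theorem 1.1 and Corollary 1.1]). *Let $\zeta_i$ be finitely many independent centered Euclidean vectors with $|\zeta_i|\le\varepsilon$ and $\operatorname{Cov}(\sum_i\zeta_i)\preceq v_0\,\mathrm{Id}$. Put $Z=|\sum_i\zeta_i|$ and $v=v_0+2\varepsilon\mathbf EZ$. Then $\operatorname{Var}Z\le v$ and, for $x>0$,*
$$\mathbf P(Z\ge\mathbf EZ+x)\le\exp\Big(-\frac{x^2}{2v+3\varepsilon x}\Big).$$
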